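# A tight factor of 8/3 for the Lagrangian and radius bounds on the minimum rooted tree spanning $k$ vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

*Garg showed that the minimum rooted tree spanning $k$ vertices costs at most 3 times the larger of the radius and a bound given by vertex potentials. We prove that the best possible factor is exactly 8/3 for the strongest potentials, which may be negative at the root and give the exact Lagrangian bound. For metric tours the corresponding factor is exactly 2. We also construct instances of negligible radius in which the minimum tree exceeds the Lagrangian bound by a factor of at least 363/353. Finally, $\Theta(\log n)$ potential assignments are necessary in the worst case, and sufficient, to bound the minimum latency of $n$ points within a constant factor.*

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ vertices, with non-negative edge costs $c$ and a root $r$. A *$k$-tree* is a tree that contains $r$ and spans at least $k$ vertices, and OPT is the least cost of a $k$-tree. Blum, Ravi and Vempala [5] gave the first constant-factor approximation. Garg [9] obtained the factor 3. It was lowered to 2.5 in the unrooted case [3], then to $2+\epsilon$ [2] and to 2 [10], and recently to 1.94281 [11].

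The analysis in [9] rests on two lower bounds. One is the *radius* $R$, the largest distance from $r$ to a vertex. It is a valid bound once the farthest vertex of an optimum tree has been guessed and all vertices beyond it discarded. The other is the sum of the $k$ smallest values in an assignment of *potentials* to the vertices, chosen so that no rooted tree collects more potential than it costs. Garg builds potentials from the dual of a cut relaxation, and gives an example in which OPT is almost three times both $R$ and the value of that relaxation.

That example limits the relaxation, but it does not limit potentials in general. Its vertices lie in clusters, and a tree meeting $j$ clusters costs at least $j$. Spreading one unit of potential over each cluster is therefore allowed, and certifies about two thirds of the optimum. We ask how far the two bounds can go when the potentials are the best possible.

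To make the question as general as we can, we let the root have a negative potential. The best bound $P$ is then the exact Lagrangian bound for the constraint on the number of vertices. It is at least as strong as any bound obtained by adding that constraint to a convex relaxation of rooted trees. Our main result is that

$$\mathrm{OPT}\le \tfrac83\max\{P,R\},$$

and that 8/3 cannot be lowered. We also find the exact worst case for every ratio $R/P\ge 4/5$. The upper bound comes from a sharp inequality about cutting one or two pieces out of a tree.

Later algorithms [2, 11] guess several vertices in order to make the radius negligible. One might hope that $P$ then approaches OPT, so that a convex combination of two trees could always be rounded to a $k$-tree at almost no loss. We show that this is false. The ratio $\mathrm{OPT}/P$ can be at least $363/353$ while $R/\mathrm{OPT}$ tends to zero, and guessing a bounded number of vertices does not help in the limit.

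The closest earlier work concerns covering problems. Chudak, Roughgarden and Williamson [8] put Garg's algorithms in Lagrangian form. Könemann, Parekh and Segev [13] showed that rounding a Lagrangian solution to partial cover loses at most a factor $4/3+\epsilon$. Mestre [14] proved a matching lower bound, and studied the trade-off between multiplicative and additive loss for totally balanced covers. Byrka, Lewandowski and Spoerhase [7] carried the factor 4/3 over to node-weighted $k$-trees. These lower bounds do not transfer directly to edge costs, because a tree can pass from one set to another through a shared element.

Garg also treats metric tours through $k$ vertices and the minimum latency problem. For tours he proves the factor 3 without a matching example. We show that the factor is exactly 2 for the strongest potentials and at least 7/3 for non-negative ones. For latency, where all values of $k$ matter together, we show that $t$ assignments certify a $\Theta(\min\{1,t/\log n\})$ fraction of the optimum in the worst case.

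These results concern the strength of lower bounds. They are neither hardness results nor new approximation algorithms. For non-negative potentials we only confine the factors to $[8/3,3]$ for trees and $[7/3,3]$ for tours, and we do not claim that $363/353$ is tight.

Section 2 describes $P$. Section 3 proves the inequality on pieces of a tree, and Section 4 derives the upper bound from it. Sections 5 and 6 contain the two examples for trees. Tours and latency are the subjects of Sections 7 and 8.

## 2. The Strongest Potentials

A tree is *rooted* if it contains $r$. We write $|T|$ for the number of vertices of $T$.

**Definition 2.1** *An assignment $\pi:V\to\mathbf R$ is* feasible *if $\pi(v)\ge0$ for $v\ne r$, and $\sum_{v\in T}\pi(v)\le c(T)$ for every rooted tree $T$. Let $S_k(\pi)$ be the sum of the $k$ smallest values of $\pi$, and let $P=P_k$ be the maximum of $S_k(\pi)$ over feasible assignments.*

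The one-vertex tree forces $\pi(r)\le0$. The assignments of [9] have $\pi(r)=0$. Deleting leaves shows that some minimum $k$-tree has exactly $k$ vertices, so $P\le\mathrm{OPT}$.

A *mixture* consists of rooted trees $T_1,T_2$ and a number $\lambda\in[0,1]$. Its *size* is $(1-\lambda)|T_1|+\lambda|T_2|$ and its *cost* is $(1-\lambda)c(T_1)+\lambda c(T_2)$. The following is standard Lagrangian duality.

**Claim 2.1** *$P$ is the least cost of a mixture of size at least $k$. It is attained by a mixture of size exactly $k$ with $|T_1|\le k\le|T_2|$ and $c(T_1)\le c(T_2)$.*

Proof: Let $f(j)$ be the cost of a minimum $j$-tree, and let $\varphi$ be the lower convex envelope of $f$ on $[1,n]$. Both functions are non-decreasing. Hence $\varphi(k)$ is the least cost of a mixture of size at least $k$, and a mixture of the stated form attains it.

In that mixture, let $y_v\in[0,1]$ be the total coefficient of the trees containing $v$. Since $\sum_v y_v=k$, every feasible $\pi$ satisfies $S_k(\pi)\le\sum_v y_v\pi(v)\le\varphi(k)$.

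Conversely, let $\ell$ be a line of slope $p\ge0$ that supports $\varphi$ at $k$. Put $\pi(r)=\ell(1)\le0$ and $\pi(v)=p$ for $v\ne r$. A rooted tree $T$ collects $\ell(|T|)\le c(T)$, and $S_k(\pi)=\ell(k)=\varphi(k)$. ■

Any convex set that contains the incidence vectors of all rooted trees also contains all mixtures. Minimizing cost over such a set, with the vertex variables summing to $k$, therefore gives at most $P$. Our examples for trees apply to every relaxation of this kind.

In the examples, to *enlarge a vertex to size $N$* is to attach $N-1$ new leaves to it by edges of cost zero.

## 3. Cutting Pieces out of a Tree

In this section we work inside a fixed tree with non-negative edge costs and maximum degree at most three. Some of its pendant edges are *marked*, and these have cost zero. A *subtree* is a connected set of edges. The *weight* $w(S)$ of an edge set $S$ is the number of marked edges in it.

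A *branch* of a subtree at a vertex $z$ consists of one edge at $z$ and everything beyond that edge. A subtree $X\subseteq T$ is a *limb* of $T$ if it shares at most one vertex with the edge set $T-X$. It is a *link* of $T$ if it shares at most two. Removing a limb leaves a subtree, and removing a link leaves at most two components.

**Claim 3.1** *Let $s\ge1$ be an integer and let $o$ be a leaf of a subtree $S$. Suppose that $w(S)\ge s+2$, or that $w(S)>s$ and $o$ is not a leaf of the whole tree. Then $S$ has a vertex $z$ of degree three whose two branches $X,Y$ away from $o$ satisfy*

$$w(X)\le s,\qquad w(Y)\le s,\qquad w(X)+w(Y)>s.$$

Proof: Hang $S$ from $o$. More than $s$ marked edges lie below the neighbor of $o$. This is clear under the first hypothesis. Under the second, the edge at $o$ is unmarked, since otherwise it would be all of $S$.

Let $z\ne o$ be a lowest vertex with more than $s$ marked edges below it. Each downward branch at $z$ has weight at most $s$: either it is a single marked edge, or its top edge is unmarked and the choice of $z$ applies. So there are two such branches. ■

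We call $Z=X\cup Y$ a *fork* of $S$ away from $o$, with threshold $s$.

Fix $\rho\ge0$ and call a subtree $S$ *cheap* if $c(S)\le\rho\,w(S)$. The next lemma is a version of the familiar pruning of a tree of good density [5, 7].

**Lemma 3.2** *Let $q\ge1$ be an integer, let $T$ be an inclusion-minimal cheap subtree of weight at least $q$, and put $s=w(T)-q$. Then every limb of $T$ of weight at most $s$ is cheap, and $s<q$. In particular $c(T)\le2\rho q$.*

Proof: If $X$ is a non-empty limb of weight at most $s$, then $T-X$ is a smaller subtree of weight at least $q$. So $T-X$ is not cheap, and hence $X$ is.

If $q=1$, then $T$ is one marked edge and $s=0$. Suppose $s\ge q\ge2$. Claim 3.1 gives a fork of $T$ with threshold $s$. It is a union of two cheap limbs, has weight greater than $q$, and is a proper subtree of $T$. This contradicts minimality. ■

The factor 2 is best possible for a single piece. We now show that when every single piece is expensive, two pieces cost much less.

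**Lemma 3.3** *Suppose that some cheap subtree has weight at least $q\ge1$. For $i=1,2$, let $f_i$ be the least cost of an edge set of weight at least $q$ with at most $i$ components. Then*

$$2f_1+f_2\le4\rho q.$$

Proof: Take $T$ and $s<q$ as in Lemma 3.2, so that $c(T)\le\rho(q+s)$. Let $\sigma_1$ be the largest cost of a limb of $T$ of weight at most $s$, and let $\sigma_2$ be the same for links. The empty set is allowed in both cases. Then

$$f_1\le c(T)-\sigma_1,\qquad f_2\le c(T)-\sigma_2. \tag{1}$$

If $3s\le q$, then $2f_1+f_2\le3c(T)\le4\rho q$. So assume $3s>q$, which gives $s\ge1$ and $q\ge2$. All forks below have threshold $s$.

Let $Z$ be a fork of $T$, at a vertex $z$. Then $z$ is a leaf of the subtree $T-Z$. Whenever $w(T-Z)>s$, Claim 3.1 gives a fork $Z'$ of $T-Z$ away from $z$, at a vertex $z'$. Each of $Z,Z'$ consists of two limbs of $T$ of weight at most $s$. Thus each is cheap and costs at most $2\sigma_1$.

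*Case 1: $q\le2s$.* Put $t=q-w(Z)$, so that $t<q-s\le s$. We claim that

$$f_2\le c(Z)+2\rho(q-s).$$

If $t\le0$, the set $Z$ itself shows this. Otherwise $w(T-Z)=s+t>s$, so $Z'$ exists and has weight greater than $t$. By Lemma 3.2, $Z'$ contains a subtree of weight at least $t$ and cost at most $2\rho t$. Together with $Z$, this subtree proves the claim. By (1),

$$2f_1+f_2\le 2\rho(q+s)-2\sigma_1+c(Z)+2\rho(q-s)\le4\rho q.$$

*Case 2: $2s<q<3s$.* Here $w(T-Z)\ge q-s>s$, so $Z'$ exists. The subtree $M=T-Z-Z'$ has weight less than $q-s<2s$, and $z,z'$ are leaves of $M$. We claim that

$$c(M)\le2\sigma_1+3\sigma_2. \tag{2}$$

If $w(M)\le s$, this holds because $M$ is a link. Otherwise walk from $z$ to $z'$, noting that no edge of this path is marked. Let $m$ be the last vertex at which the branch of $M$ toward $z$ has weight at most $s$. Then $m$ is an interior vertex of the path. Split $M$ at $m$ into the branch $A$ toward $z$, the branch $A'$ toward $z'$, and the remaining branch $H$.

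By the choice of $m$ we have $w(A)\le s<w(A)+w(H)$, and so $w(A')<s$. Both $A$ and $A'$ are links of $T$, and together they cost at most $2\sigma_2$.

If $w(H)\le s$, then $c(H)\le\sigma_1$. Otherwise take a fork of $H$ away from $m$. It costs at most $2\sigma_1$, and the rest of $H$ is a link of weight less than $s$. In either case $c(H)\le2\sigma_1+\sigma_2$, which proves (2).

Adding $Z$ and $Z'$ to (2) gives $c(T)\le3(2\sigma_1+\sigma_2)$. By (1) and $s<q/2$,

$$2f_1+f_2\le3c(T)-(2\sigma_1+\sigma_2)\le\tfrac83\,c(T)\le\tfrac83\,\rho(q+s)\le4\rho q.\qquad\blacksquare$$

## 4. An Upper Bound of 8/3

**Theorem 4.1** *Every instance satisfies*

$$\mathrm{OPT}\le\max\left\{\tfrac43(P+R),\;2P+\tfrac12R\right\}\le\tfrac83\max\{P,R\}.$$

*If $R\ge\frac45P$, then $\mathrm{OPT}\le\min\{\frac43(P+R),\,2P+R\}$.*

Proof: Take the mixture of Claim 2.1 and write $c_i=c(T_i)$. If a tree with positive coefficient has exactly $k$ vertices, then $\mathrm{OPT}=P$. So assume that $|T_1|<k<|T_2|$, and put

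$$W=|T_2|-|T_1|,\qquad q=k-|T_1|=\lambda W,\qquad\rho=c_2/W.$$

Choose $W$ vertices of $T_2$ outside $T_1$, and attach a marked pendant edge of cost zero to each. Split vertices of degree greater than three by edges of cost zero. The resulting tree $T^*$ is cheap, and $\rho q=\lambda c_2$.

An edge set of weight at least $q$ in $T^*$ yields a $k$-tree: map it back to $T_2$, join each component to $r$, and add $T_1$. Joining a component costs at most $R$, and costs nothing if it already contains $r$. We consider four ranges of $\lambda$.

1. *$\lambda\le1/4$.* Average the one-piece and two-piece solutions with coefficients $2/3$ and $1/3$. Lemma 3.3 and $c_1\le\frac43(1-\lambda)c_1$ give
$$\mathrm{OPT}\le c_1+\tfrac23(f_1+R)+\tfrac13(f_2+2R)\le c_1+\tfrac43\lambda c_2+\tfrac43R\le\tfrac43(P+R).$$

2. *$1/4<\lambda\le1/3$.* Here $W\ge3q$. A fork of $T^*$ with threshold $q$ and its complement are both subtrees of weight at least $q$, and one of them contains $r$. Since $c_1\le c_2$, we have $P\ge(3c_1+c_2)/4$. Hence
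$$\mathrm{OPT}\le c_1+\tfrac12(c_2+R)\le2P+\tfrac12R.$$

3. *$1/3<\lambda<1/2$.* Here $W\ge3$. Claim 3.1 with threshold $\lfloor W/2\rfloor$ gives a vertex with three branches, each of weight at most $W/2$. Any two of them form a subtree of weight at least $q$, and at least two of these three subtrees contain $r$. Since $P\ge(2c_1+c_2)/3$,
$$\mathrm{OPT}\le c_1+\tfrac13(2c_2+R)\le2P+\tfrac13R.$$

4. *$\lambda\ge1/2$.* Then $\mathrm{OPT}\le c_2\le2P$.

This proves the first statement. When $R\ge\frac45P$, the maximum is $\frac43(P+R)$. The bound $2P+R$ is implied by [9]. It also follows from the fourth case and, for $\lambda<1/2$, from Lemma 3.2, which gives $\mathrm{OPT}\le c_1+2\lambda c_2+R$. ■

## 5. A Matching Example

**Theorem 5.1** *For every $x\ge4/5$ and $\epsilon>0$ there is an instance with $R=x$, $P\le1+\epsilon$ and*

$$\mathrm{OPT}\ge\min\{\tfrac43(1+x),\,2+x\}.$$

*In particular, taking $x=1$, the factor 8/3 in Theorem 4.1 is best possible.*

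Proof: Put $b=\max\{0,(2-x)/3\}$ and $a=1-2b$. Join a hub to $p\ge2$ middle vertices by edges of cost $a$. Join each middle vertex to two *tips* of its own by edges of cost $b$. Join the root to all these vertices by edges of cost $x$. Finally, enlarge each tip to size $N$ and set $k=2N+p+3$. Every vertex other than the root is at distance exactly $x$ from it.

There is a spanning tree of cost $x+p(a+2b)=x+p$. Mixing it with the one-vertex tree gives

$$P\le\frac{k-1}{n-1}(x+p)=\frac{2N+p+2}{2pN+p+1}(x+p).$$

This is at most $1+\epsilon$ if first $p$ and then $N$ is chosen large enough.

A $k$-tree contains at least three tips. Delete its root, noting that each resulting component was attached by an edge of cost $x$.

* If some component has three or more tips, it uses at least two middle vertices. The tree costs at least $x+2a+3b=x+2-b$.
* Otherwise, if some component has two tips, there is a second component. The tree costs at least $2x+2b$.
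* Otherwise there are at least three components, and the tree costs at least $3x$.

For $4/5\le x\le2$, the first two quantities equal $\frac43(1+x)$ and the third is no smaller. For $x\ge2$, all three are at least $2+x$. ■

Since all vertices other than the root are equally far from it, guessing the farthest vertex discards nothing in this example.

## 6. An Example of Small Radius

For $A\subseteq V$, let $P_A$ be the least cost of a mixture of size at least $k$ whose trees both contain $A$. This is the Lagrangian bound after the vertices of $A$ have been guessed, and $P_\emptyset=P$.

We use two covers that are expensive to combine, as in Mestre's arrangement of rows and columns [14]. With edge costs, every element shared by a row and a column must be paid for, so the arrangement has to be sparse. The following result supplies one.

**Theorem 6.1 (Bondarenko, Prymak and Radchenko [6])** *For every sufficiently large $m$ there is a bipartite graph with $6m$ inputs, $4m$ outputs and at most $30.3m$ edges, in which every set of at most $3m$ inputs can be matched to distinct outputs.*

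**Theorem 6.2** *For every sufficiently large $m$ there is an instance with edge costs 0 and 1, radius 2 and $\mathrm{OPT}\ge6m$, such that for all $A\subseteq V$,*

$$\mathrm{OPT}\ge\tfrac{363}{353}\,(P_A-2|A|).$$

*Consequently no inequality $\mathrm{OPT}\le\alpha P+\beta R$ with constants $\alpha<363/353$ and $\beta$ holds for all instances.*

Proof: Take the graph of Theorem 6.1 and let $e$ be its number of edges. Subdivide every edge by a *midpoint*, and join the root to every input and output. All these edges cost 1. Enlarge each input to size $N=4m+1$ and each midpoint to size $N'=6mN+4m+1$. Set $k=1+eN'+3mN$.

A rooted tree that misses a midpoint has fewer than $1+eN'$ vertices. One that contains fewer than $3m$ inputs has at most $k-N+4m<k$ vertices. So a $k$-tree contains every midpoint and misses at most $3m$ inputs.

Match the missing inputs to distinct outputs. The tree contains each of these outputs, because it must reach the midpoint of the matching edge. It therefore contains at least $6m$ inputs and outputs together. Its cost is the number of inputs, outputs and midpoints in it, so $\mathrm{OPT}\ge e+6m$.

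Let $T_1$ reach all midpoints through the $4m$ outputs, and let $T_2$ reach them through the $6m$ inputs. Both trees include all their zero-cost leaves. Their costs are $e+4m$ and $e+6m$, and their mixture with $\lambda=1/2$ has size at least $k$. Adding $A$ to either tree costs at most $2|A|$. Thus $P_A-2|A|\le e+5m$. Finally, $e\le30.3m$ gives $(e+6m)/(e+5m)\ge363/353$. ■

The proof of Theorem 6.1 uses a numerical computation. Pippenger's earlier graphs [15], with at most $36m$ edges, give the factor $42/41$ in the same way.

Discarding the vertices farther than some distance $\delta$ from $A\cup\{r\}$, as in [2], does not help when $|A|<3m$. If $\delta\ge2$, nothing is discarded. If $\delta<2$, each vertex of $A$ retains at most one midpoint of a fixed matching with $3m$ edges, so no $k$-tree remains.

## 7. On Tours through $k$ Vertices

Now let the costs satisfy the triangle inequality, with zero distances allowed. Let $\mathrm{OPT}^\circ$ be the least cost of a tour through $r$ that visits at least $k$ vertices. A tour on one vertex costs zero, and a tour on two costs twice their distance. The radius bound becomes $D=2R$.

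Define feasibility and $P^\circ$ as in Definition 2.1, with rooted tours in place of trees. Twice the potentials of [9] are feasible in this sense. Shortcutting takes the place of deleting leaves, so Claim 2.1 holds with the same proof.

**Theorem 7.1** *Every metric instance satisfies*

$$\mathrm{OPT}^\circ\le P^\circ+\max\{P^\circ,D\}\le2\max\{P^\circ,D\},$$

*and the factor 2 is best possible. If only non-negative potentials are allowed, no factor below 7/3 is possible.*

Proof: Take an optimal mixture of tours $C_1,C_2$, with costs $c_1\le c_2$. As before, assume $|C_1|<k<|C_2|$. Put $q=k-|C_1|$ and $j=\lfloor1/\lambda\rfloor$. Since $\lambda>1/(j+1)$, we have $jc_1+c_2\le(j+1)P^\circ$.

The tour $C_2$ has at least $q/\lambda\ge jq$ vertices outside $C_1$. Shortcut it to $r$ and $jq$ of these vertices, and divide them into $j$ consecutive blocks of $q$. Returning to $r$ between blocks gives $j$ tours of total cost at most $c_2+(j-1)D$. Joining the cheapest to $C_1$ shows that

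$$\mathrm{OPT}^\circ\le c_1+\frac{c_2+(j-1)D}{j}\le P^\circ+\frac{P^\circ+(j-1)D}{j}\le P^\circ+\max\{P^\circ,D\}.$$

The two examples use shortest-path metrics. For the factor 2, join two vertices to $r$ by unit edges, enlarge both to size $N$, and set $k=N+2$. Then $\mathrm{OPT}^\circ=4$ and $D=2$. Mixing the tour of one cluster with the tour of both gives $P^\circ\le2+2/N$.

For 7/3 we use the classical three-path example for the traveling salesman problem. Join $r$ to a second vertex by three internally disjoint paths, each with $\ell\ge2$ edges of cost $1/\ell$. Join a further vertex $u$ to $r$ by an edge of cost $3/2$, so that $D=3$. Enlarge every vertex to size $N$ and set $k=n-N+1$.

A solution corresponds to a closed walk through all the original vertices. On each path the edge multiplicities have a common parity, and on at least one path they are even. An odd path costs at least 1. An even path omits at most one edge, and so costs at least $2-2/\ell\ge1$. Counting the trip to $u$, we get $\mathrm{OPT}^\circ\ge7-2/\ell$.

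Let $\pi$ be feasible and non-negative. The three cycles formed by pairs of paths cost 2 each. Together they cover every vertex outside the cluster of $u$ at least twice, so these $k-1$ vertices have total potential at most 3. The cluster of $u$ has potential at most 3, so one of its vertices has at most $3/N$. Hence $S_k(\pi)\le3+3/N$. Now let $\ell$ and $N$ grow. ■

## 8. On the Minimum Latency

Let LAT be the least possible sum of arrival times of a walk that starts at $r$ and visits all vertices. Let $d_k$ be the $k$-th smallest distance from $r$, counting $r$ itself. The $k$-th vertex to be visited is reached no earlier than $d_k$, and no earlier than the cost of a minimum $k$-tree. So a set $\Pi$ of assignments, feasible in the sense of Definition 2.1, certifies the lower bound

$$\Lambda(\Pi)=\sum_{k=1}^n\max\Big\{d_k,\ \max_{\pi\in\Pi}S_k(\pi)\Big\}\le\mathrm{LAT}.$$

Archer, Levin and Williamson [1] showed that Lagrangian bounds determine the latency within a constant factor. We find how many assignments this takes. The first half of the next theorem follows the ideas of [1, 4]. The second half uses the diamond graphs of Imase and Waxman [12].

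**Theorem 8.1** *For every instance and every integer $t\ge1$, some set $\Pi$ of at most $t$ feasible assignments has*

$$\Lambda(\Pi)\ge\frac1{32}\min\Big\{1,\frac{t}{1+\log_2n}\Big\}\,\mathrm{LAT}.$$

*For arbitrarily large $n$ there are instances in which every set $\Pi$ of $t$ feasible assignments has*

$$\Lambda(\Pi)\le\frac{24(t+1)}{\log_2n}\,\mathrm{LAT}.$$

Proof: Let $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$ put $k_j=n-2^j+1$ and $p_j=P_{k_j}$. An optimal mixture for $k_j$ misses $2^j-1$ vertices on average. By Markov's inequality, it contains a tree $F_j$ that misses fewer than $2^{j+1}$ vertices and costs at most $2p_j$. We may take $F_0$ to be spanning.

Walk around $F_J,\dots,F_0$ in this order. The walk around $F_j$ has length at most $4p_j$, and fewer than $2^{j+2}$ vertices are unvisited when it begins. Hence $\mathrm{LAT}\le16\sum_j2^jp_j$.

An optimal assignment $\pi_j$ for $k_j$ has $S_k(\pi_j)\ge p_j$ for all $k\ge k_j$. Use it for $k_j\le k<k_{j-1}$, or for $k=n$ when $j=0$. These ranges are disjoint, and the $j$-th contributes at least $2^{j-1}p_j$. Keeping the $\min\{t,J+1\}$ largest contributions proves the first statement.

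For the second, let $G_0$ be a unit edge with $r$ as one end. Its two ends have level 0. Obtain $G_j$ from $G_{j-1}$ by replacing each edge with two parallel paths, each consisting of two edges of cost $2^{-j}$. This preserves existing distances and creates $4^j/2$ vertices of level $j$.

The instance is $G_L$, with each vertex of level $j\ge1$ enlarged to size $8^{L-j}$. The new leaves inherit its level. Put $N=8^L$. Level $j$ has at most $2^{-j-1}N$ vertices, so $n\le N$ and $L\ge\frac13\log_2n$. Also $d_k\le1$ for all $k$.

Distinct vertices of $G_j$ are at least $2^{-j}$ apart. So the $i$-th cluster of level $j\ge1$ to be visited is reached no earlier than time $i2^{-j}$. Level $j$ therefore contributes at least $8^{L-j}\cdot2^{-j}\cdot\frac12(4^j/2)^2=N/8$ to the latency. Thus

$$\mathrm{LAT}\ge LN/8\ge\tfrac1{24}N\log_2n.$$

It remains to show that every feasible $\pi$ satisfies

$$\sum_k\max\{0,S_k(\pi)\}\le N, \tag{3}$$

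since then $\Lambda(\Pi)\le(t+1)N$.

Let $a_j$ be the total potential of level $j$, and put $A_j=a_0+\dots+a_j$. Note that $a_j\ge0$ for $j\ge1$. If levels $0,\dots,j$ contain at least $k$ vertices, then $S_k(\pi)\le A_j$. So (3) is trivial if no $A_j$ is positive. Otherwise let $i$ be the first index with $A_i>0$. The left side of (3) is at most

$$N\sum_{j\ge i}2^{-j-1}A_j\le N2^{-i}\Big(A_i+\sum_{j>i}2^{i-j}a_j\Big). \tag{4}$$

Start from all of $G_i$, which has total cost $2^i$. Replace each edge by one of its two paths, chosen at random, and repeat until level $L$. Include the zero-cost leaves of the vertices reached. The result is a connected subgraph of cost $2^i$. It contains every vertex of level at most $i$, and it contains each vertex of level $j>i$ with probability $2^{i-j}$.

Apply feasibility to a spanning tree of this subgraph and take expectations. The expression in parentheses in (4) is then at most $2^i$, which proves (3). ■
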